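# The Best Rate at Which a Weighted Nearest Neighbor Rule Locates a Smooth Boundary Between Separable Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A weighted nearest neighbor rule gives the neighbors nonnegative weights that may depend on their positions but not on their classes. Suppose that the classes in $\mathbb R^d$, $d\ge2$, are separated by a smooth boundary interior to the support, and that the density is bounded above and below. With $n$ training samples and confidence $1-1/n$, the best weighted rule confines its errors to within $n^{-\gamma}$ of the boundary, up to logarithmic factors, and no weighted rule does better. Here $\gamma=2d/(d^2+2d-2)$, except that $\gamma=7/15$ when $d=3$. The probability of error of this rule is at most of the same order. In the worst case, that of the majority rule, and of every rule weighted by distances alone, is at least of order $n^{-1/d}$.**

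## I. INTRODUCTION

Bailey and Jain [1], replying to Dudani [2], compared the majority $k$-nearest neighbor rule with rules in which each neighbor has a nonnegative weight. Their definition is broad: a weight may depend on the test pattern and on the positions of all $k$ neighbors. They proved that, for fixed $k$ and infinitely many training samples, no such rule has a smaller probability of error than the majority rule.

This leaves open how much weights can gain from a finite training set. Macleod *et al.* [3] showed that they can gain something. For overlapping classes with smooth densities, Samworth [4] found the best nonnegative weights based on ranks, and these improve the excess error by a constant factor. Faster rates in that setting have been obtained with negative weights [4], [5].

In this paper we consider separable classes with a smooth boundary, and we optimize over the whole family of rules defined in [1]. We use two criteria, the probability of error and the *width* of a rule. The width is the distance from the boundary beyond which, with probability $1-1/n$, the rule makes no errors. It is the analog of the Hausdorff loss in set estimation [6], and is related to the effective boundary of [7]. Put

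$$\gamma=\gamma_d=\frac{2d}{d^2+2d-2}\quad(d\ne3),\qquad \gamma_3=\frac7{15}.$$

Under the assumptions of Section III, the smallest worst case width is $n^{-e}$ up to logarithmic factors, with the following exponents $e$.

| Dimension | Majority or distance weights | All weighted rules | Unrestricted rules |
|---|---|---|---|
| $2$ | $1/2$ | $2/3$ | $2/3$ |
| $3$ | $1/3$ | $7/15$ | $1/2$ |
| $d\ge4$ | $1/d$ | $2d/(d^2+2d-2)$ | $2/(d+1)$ |

The last column is the known rate of set estimation [6], [8], [9]. The column for all weighted rules is our main result. In high dimension, weighting nearly doubles the exponent.

The upper bounds, and the lower bound for distance weights, also hold for the probability of error. The gain over distance weights remains a power of $n$ when the density is uniform. We determine the best probability of error of a weighted rule in the plane, and for two classes in $d\ge3$ over a range of label noise levels. For $d\ge3$ without label noise, we show only that its exponent lies between $\gamma_d$ and $2/(d+1)$.

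The idea that the neighbors should surround the test pattern appears in [10] and [11], and weighting observations by the gaps between them goes back to [12]. Our upper bound adapts the stratified sampling argument of discrepancy theory [13]. Our lower bound uses an auxiliary function in the manner of Roth (see [13]) and finite differences as in [14]. The classical discrepancy bounds do not apply directly, since two opposite neighbors can cancel and the weights may differ by arbitrarily large factors.

## II. CHOICE OF WEIGHTS FOR SEPARABLE CLASSES

We compare three ways of assigning weights at a test pattern $x$. Below, $B(x,t)$ is an open ball, and $\tau$ is the radius of a ball that can roll along either side of the boundary.

1) *Distance weights.* The weights are any nonnegative functions of $n$, $x$, and the distances from $x$ to the training samples. This includes the majority rule for every $k$, Dudani's rule, and nonnegative rank weights.

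2) *Angular weights* ($d=2$). Only the samples within distance $n^{-1/3}$ of $x$ vote. Their directions from $x$ are marked on a circle. Each receives the length of the arc of points that are closer to its mark than to any other.

3) *Balanced weights.* Weights are *$t$-balanced* at $x$ if every open ball of radius $\tau$ that contains $B(x,t)$ holds more than half of the total weight. The rule uses $t$-balanced weights on the $k=\lceil\sqrt n\rceil$ nearest neighbors, for the smallest $t\in\{1/n,2/n,\dots\}$ for which they exist.

For a given $t$, method 3) is a linear feasibility problem with $O(k^d)$ distinct constraints. It requires no knowledge of the density.

## III. PERFORMANCE OF THE THREE RULES

Fix $d\ge2$, $0<\tau\le1/8$, and $\kappa\ge2$. Let $\mathcal P$ be the family of distributions with the following properties.

- The pattern lies in $\Omega=B(0,2)$, with a density between $1/\kappa$ and $\kappa$ times the uniform density.
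- The class is constant on each component of the complement of a closed $C^2$ hypersurface $\Sigma$ lying in the unit ball.
- At every point of $\Sigma$, both open tangent balls of radius $\tau$ miss $\Sigma$.

The training samples $X_1,\dots,X_n$ are independent. A *weighted rule* $T$ gives them nonnegative weights $w_j(x,X_1,\dots,X_n)$ and chooses the class of greatest total weight. Ties are broken by a random ordering of the classes. The upper bounds in this section hold for any number of classes, and the lower bounds use two.

The *depth* of $x$ is its distance from $\Sigma$. The width $W_n(T)$ is the infimum of those $t$ for which, under every distribution in $\mathcal P$, with probability at least $1-1/n$, the rule is correct at all $x\in\Omega$ of depth greater than $t$.

Throughout, $n$ is large and $c,C$ are positive constants depending only on $d,\tau,\kappa$. The uniform probability on the unit sphere is $\sigma$. We use three standard facts.

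First, if $x$ has depth at least $t$ and $t\le\tau$, then some ball of radius $\tau$ contains $B(x,t)$ and lies in the class of $x$. Hence $t$-balanced weights classify such an $x$ correctly.

Second, the patterns of depth at most $t$ have probability at most $Ct$, by the tube formula. So the probability of error satisfies

$$P_n(e\mid T)\le CW_n(T)+1/n.\tag{1}$$

Third, every rule, weighted or not, has

$$\sup_{\mathcal P}P_n(e\mid T)\ge cn^{-2/(d+1)}.\tag{2}$$

This is the argument of [6], [8]. On a sphere of radius $1/2$, place $ch^{1-d}$ disjoint bumps of breadth $h=n^{-1/(d+1)}$ and height $ch^2$, each present with probability $1/2$. With probability at least $c$ a given bump contains no sample, and its class can then only be guessed.

*Theorem 1:* There is a distribution in $\mathcal P$ under which every distance-weighted rule has $P_n(e\mid T)\ge cn^{-1/d}$. There is also one with uniform density under which every such rule has $P_n(e\mid T)\ge cn^{-2/(d+2)}$ if $d\ge3$, and $P_n(e\mid T)\ge c(n\log n)^{-1/2}$ if $d=2$.

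*Proof:* Let the label be $+1$ in $B(0,1/2)$ and $-1$ outside. For the first distribution, let the density be constant on each class and twice as large outside as inside.

Take $x$ inside, at depth at most $t$. The fraction of the sphere of radius $\rho$ about $x$ that lies inside is at most $1/2+Ct/\rho$. It is at most $1/2$ for $\rho\ge\sqrt t$, and zero for $\rho>1$. Given the distances $\rho_j$, the labels are therefore independent with means at most $m(\rho_j)$, where for the two distributions respectively

$$m(\rho)=1\{\rho\le Ct\},\qquad m(\rho)=\min(1,Ct/\rho)\,1\{\rho\le\sqrt t\}.$$

Raising the means to $m(\rho_j)$ can only help the rule. If $\sum_jm(\rho_j)^2\le1/10$, the resulting law has chi-square divergence at most $e^{1/10}-1$ from that of fair coins, and so is within $1/6$ of it in total variation. With fair coins the rule errs with probability at least $1/2$.

The mean of $\sum_jm(\rho_j)^2$ is at most $Cnt^d$ for the first distribution. For the second it is at most $Cnt^{(d+2)/2}$ if $d\ge3$, and $Cnt^2\log(1/t)$ if $d=2$. Choose $t$ to make this bound $1/20$. The patterns $x$ considered have probability at least $ct$, which gives the result. ∎

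The single nearest neighbor rule has width at most $C(\log n/n)^{1/d}$, since with probability $1-1/n$ every pattern has a sample within that distance. Together with (1), this gives the exponent $1/d$ in the table.

*Theorem 2:* For $d=2$, the angular rule has $P_n(e\mid T)\le Cn^{-2/3}$ on $\mathcal P$. By (2), this is the best worst case order for any rule.

*Proof:* Let $r=n^{-1/3}$, and let $x$ have depth $t$ with $2r^2/\tau\le t\le r$. Its class contains a ball of radius $\tau$ with center $x+bu$, where $|u|=1$ and $0\le b\le\tau-t$. Since $\tau^2-b^2\ge\tau t$, a point $x+\rho v$ with $|v|=1$ lies in this ball whenever

$$\rho^2-2b\rho\,u\cdot v<\tau t.\tag{3}$$

This holds if $\rho<r$ and $u\cdot v>-t/(4r)$. These directions form a half circle together with two end arcs, each of length at least $t/(4r)$.

If both end arcs contain the direction of a voter, the class of $x$ receives weight greater than $\pi$. This fails with probability at most $2e^{-cnrt}$. At depth greater than $r$, an error requires that there be no voter, which has probability at most $e^{-cnr^2}$. Integrating over the depth gives $P_n(e\mid T)\le Cr^2+C/(nr)$. ∎

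*Theorem 3:* For $d\ge2$, the balanced rule has $W_n(T)\le C(\log n/n)^{\gamma}$. Its probability of error on $\mathcal P$ obeys the same bound.

*Proof:* We show that balanced weights exist by pairing close samples with more distant samples in nearly the opposite direction. Put $N=n/\log n$. Take a small $s$ and a radius $\rho\le\tau s/2$, to be specified, and let

$$\theta=A_1(Ns^d)^{-1/(d-1)},\qquad m=\lfloor c_0n\rho^d\rfloor,$$

with $A_1$ large and $c_0$ small. Partition the unit sphere into cells $Q$ of diameter at most $\theta$ and measure at least $c\theta^{d-1}$.

The density is a mixture having the uniform density as a component of weight $1/\kappa$. Call a sample *marked* if it comes from this component. The marks are used only in the proof.

Fix $x$ with $|x|\le3/2$. Consider the marked samples in the shell $\tau s/2<|y-x|<\tau s$ whose direction from $x$ lies in $-Q$. Their expected number is

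$$\lambda_Q=cns^d\sigma(Q)\ge cA_1^{d-1}\log n.$$

For small $c_0$ we have $m\sigma(Q)\le\lambda_Q/4$. By Chernoff's bounds, the following hold except with probability $n^{-d-3}$:

- the ball $B(x,\rho)$ contains at least $m$ marked samples;
- for each $Q$, at most $\lambda_Q/2$ of the first $m$ of them have direction in $Q$;
- for each $Q$, at least $\lambda_Q/2$ marked samples in the shell have direction in $-Q$.

Pair each of these $m$ inner samples with the first unused marked sample of the shell in the opposite cell. Give the $2m$ chosen samples weight one and all others weight zero.

Let $v_i,v_i'$ be the directions in the $i$th pair. To find their law, extend the lists of marked samples in the inner ball and in each sector of the shell by auxiliary independent uniform points. The pairs are then independent, both directions are uniform, and $|v_i+v_i'|\le\theta$. On the event above, no auxiliary point is used.

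For a unit vector $u$ put

$$\xi_i=1\{u\cdot v_i>-4s\}+1\{u\cdot v_i'>2s\}-1.$$

Then $E\xi_i\ge cs$, and $\xi_i=0$ unless $|u\cdot v_i|\le4s+\theta$. By Bernstein's inequality, $\sum_i\xi_i\ge cms$ except with probability

$$\exp\{-cms^2/(s+\theta)\}.\tag{4}$$

Apply this to an $s$-net of unit vectors. Then, for every unit $u$, the inner samples with $u\cdot v_i>-5s$ and the partners with $u\cdot v_i'>s$ number at least $m+cms$ together.

Put $t=12\rho s$. Consider a ball of radius $\tau$ that contains $B(x,t)$, with center $x+bu$. If $b\le\tau/2$, it contains all the chosen samples. If $b>\tau/2$, it contains those just counted, by (3). So the weights are $t$-balanced.

With a large constant $A$, now choose

$$s=AN^{-\gamma/2},\quad\rho=\tau s/2\quad(d\ne3);\qquad s=N^{-1/5},\quad\rho=AN^{-4/15}\quad(d=3).$$

In both cases $t\le CN^{-\gamma}$, and (4) is smaller than any prescribed power of $1/n$ once $A$ is large. Also $ns^d=o(\sqrt n)$. Hence $B(x,2\tau s)$ contains fewer than $k$ samples except with probability $n^{-d-3}$.

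Take a union bound over a $1/n$-net of points $x$. Weights that are $t$-balanced at a net point are $(t+1/n)$-balanced at all points within $1/n$ of it, and are supported on their $k$ nearest neighbors. This deals with $|x|\le3/2$.

The remaining patterns have depth greater than $\tau$. Except with exponentially small probability, each has a nearest neighbor within $\tau/2$. That neighbor alone is $t'$-balanced for a value $t'\le\tau$ on the grid, so these patterns are also classified correctly. ∎

## IV. BEST POSSIBLE PERFORMANCE OF A WEIGHTED RULE

*Theorem 4:* For $d\ge2$, every weighted rule has $W_n(T)\ge n^{-\gamma}(\log n)^{-C}$.

For $d=2$ this follows from (1) and (2). For $d\ge3$ we use only the uniform density and spherical boundaries. We construct a measure on balls containing the test pattern under which every training sample is at least as likely to be outside the ball as inside. No weights can then give all these balls a majority. We need the following estimate for sums over pairs.

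*Lemma:* Let $v_1,\dots,v_n$ be independent, and let $\xi_{lj}=\xi_{lj}(v_l,v_j)\in[0,1]$ for $l\ne j$. Suppose that $\sum_{l,j}E\xi_{lj}\le1$, and that $\zeta_j=\sum_lE(\xi_{lj}\mid v_j)\le1$ for every $j$. Then $S=\sum_l\max_j\xi_{lj}$ satisfies $Ee^{S/8}\le e^2$.

*Proof:* Split the indices into $I$ and $J$ by fair coins, and let $S'=\sum_{l\in I}\max_{j\in J}\xi_{lj}$. The average of $S'$ over splits is at least $S/4$. By Jensen's inequality it suffices to bound $Ee^{S'/2}$ for a fixed split.

Use $e^y\le1+2y$ on $[0,1]$, first conditionally on $(v_j)_{j\in J}$ and then for the independent variables $\zeta_j$. This gives $Ee^{S'/2}\le E\exp\sum_j\zeta_j\le e^2$. ∎

*Proof of Theorem 4:* Let $d\ge3$, let the density be uniform, and let the test pattern be $0$.

*Step 1: Notation.* For a large constant $M$ put

$$L=\log^3n,\qquad \epsilon=L^{-M},\qquad r=\epsilon n^{-\gamma/2},\qquad K=nr^d,$$

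$$\Theta=L^6Kr^2,\qquad a_*=(L^4Kr^d)^{1/(d-1)},\qquad \bar a=r^2n^{1/d}.$$

Both $\Theta$ and $\bar a$ decrease like powers of $n$. Since $Kr\to\infty$, we have $r\le a_*\le\Theta/L^2$.

Write $X\preceq Y$ if $X\le L^CY$ for large $n$, with $C$ independent of $M$. The value of $\gamma$ gives

$$K\Theta^{d-1}\preceq\epsilon,\qquad K\Theta\bar a^{\,d-2}\preceq\epsilon,\qquad K^2r\Theta a_*^{d-2}\preceq\epsilon.\tag{5}$$

Indeed, up to powers of $L$ the first quantity is $n^dr^{d^2+2d-2}$, and for $d=3$ the other two are $n^{7/3}r^{10}$ and $n^{7/2}r^{15}$. For $d\ge4$ the last two bounds follow from the first. There $\bar a\le\Theta$, because $d^2-4d+2>0$, and the third quantity is at most $K\Theta^2a_*^{d-1}/r^2\le K\Theta^3r^{d-4}\le K\Theta^{d-1}$.

Write $X_j=\rho_jv_j$ with $|v_j|=1$. For a continuous distribution function $F$ and its empirical version $F_n$, the probability that $\sup F_n/F>\lambda$ is at most $1/\lambda$ [15]. Hence, with probability at least $7/8$,

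$$\#\{j:\rho_j\le s\}\le ns^d\quad\text{for all }s>0.\tag{6}$$

Fix such radii. The directions $v_j$ remain independent and uniform.

Call sample $j$ *near* if $\rho_j\le r$, and *far* otherwise. Put $b_j=\max(\rho_j,r)$, and for near $l$ put $a_l=r^2/\rho_l$. By (6), $r\le a_l\le\bar a$, and at most $K(r/a)^d$ near samples have $a_l\ge a$. Sums over samples are estimated below from these counts, by grouping in powers of two.

Let $\mathcal A=\{u:1/4\le|u|\le1/3\}$. For $u\in\mathcal A$, let $G(u)$ be the ball with center $u$ and squared radius $|u|^2+r^2/2$. Let $h_j(u)$ be $+1$ if $X_j\in G(u)$ and $-1$ otherwise. Almost everywhere,

$$h_j(u)=\operatorname{sgn}(u\cdot v_j-z_j),\qquad z_j=\frac{\rho_j}2-\frac{r^2}{4\rho_j}.$$

Thus $|z_j|\le a_j/2$ for near samples and $z_j\ge\rho_j/4$ for far samples. We shall show that, with probability $1-o(1)$, there is a function $p\ge0$ on $\mathcal A$ with

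$$\int p>0,\qquad\int p\,h_j\le0\quad\text{for all }j.\tag{7}$$

A constant $p$ works for the far samples. It must be corrected for the near ones.

*Step 2: Three kinds of near samples.* Put $\Delta(v,v')=\min(|v-v'|,|v+v'|)$ and $\Delta_{lj}=\Delta(v_l,v_j)$. Within the unit ball, two slabs with normals $v,v'$ and thicknesses $s,s'$ meet in volume at most $Css'/\Delta(v,v')$.

For near $l$ define

$$\Theta_l=\Theta(r/a_l)^{d-2},\qquad R_l=\begin{cases}L^3a_l^2/r,&a_l\le a_*,\\ L^3a_l,&a_l>a_*.\end{cases}$$

Note that $\Theta_l\ge L^2a_l$ exactly when $a_l\le a_*$. For $j\ne l$, let $s_{lj}=\Delta_{lj}b_j/(La_l)$ if $b_j\le La_l$, and $s_{lj}=\infty$ otherwise. Let $s_l=\min_js_{lj}$. We divide the near samples as follows, giving each a scale $\theta_l$.

1) $l\in E_0$ if $L^2a_l>\Theta$, or if $\Delta_{lj}\le\max(R_l,R_j)$ for another near sample $j$. Put $\theta_l=\max(\Theta,L^2a_l)$.

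2) $l\in E_1$ if $l\notin E_0$ and either $a_l>a_*$ or $s_l<L^2a_l$. Put $\theta_l=L^2a_l$.

3) The remaining near samples form the set $\mathcal R$. For them, $\theta_l$ is the largest power of two not exceeding $\min(s_l,\Theta_l)$.

Let $\mathcal E=E_0\cup E_1$. These are the samples that may cancel almost exactly against another sample, and $p$ will vanish on a slab for each of them. For near $l\notin E_0$ and near $i\ne l$, the definitions give

$$\theta_l\le\Theta,\qquad L\theta_l\le\Delta_{li},\qquad L^3a_i\le\Delta_{li}.\tag{8}$$

*Deleting members of $\mathcal R$ does not change $E_0$ or $E_1$.* For $E_0$, this holds because the relation in 1) is symmetric. For $E_1$, note that if $l\notin E_0$ and $a_l\le a_*$, then $s_{lj}>L^2a_l$ for every near $j$.

*Step 3: The slabs overlap little.* We claim that, with probability $1-o(1)$, every unit vector $u$ satisfies

$$\sum_{l\in\mathcal E}1\{|u\cdot v_l|\le L\theta_l\}+\sum_{l\in\mathcal R}\Big(\frac{L^2a_l}{\theta_l}\Big)^2 1\{|u\cdot v_l|\le L\theta_l\}\le C\log n.\tag{9}$$

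It suffices to prove this on a $1/n$-net, with $2L\theta_l$ in place of $L\theta_l$. Fix $u$ and put $s_{lj}'=\max(s_{lj},L^2a_l)$. The left side is then at most $4(S_1+S_2+S_3+S_4)$, where

$$S_1=\sum_{a_l>a_*}1\{|u\cdot v_l|\le2L^3a_l\},$$

$$S_2=\sum_{a_l\le a_*}(L^2a_l/\Theta_l)^2\,1\{|u\cdot v_l|\le2L\Theta_l\},$$

$$S_3=\sum_{l\text{ near}}\ \max_{j\ne l,\ j\text{ near}}1\{\Delta_{lj}\le\max(R_l,R_j),\ |u\cdot v_l|\le2L\Theta\},$$

$$S_4=\sum_{a_l\le a_*}\max_{j\ne l}\,(L^2a_l/s'_{lj})^2\,1\{s_{lj}\le\Theta_l,\ |u\cdot v_l|\le2Ls'_{lj}\}.$$

The sums $S_1$ and $S_2$ have independent terms in $[0,1]$. Their means satisfy

$$ES_1\le CL^3Kr^da_*^{1-d}=C/L,\qquad ES_2\le CL^5\sum_la_l^2/\Theta_l\le C(\log n)/L.$$

For $S_3$ and $S_4$ we check the hypotheses of the Lemma, using that $\Delta_{lj}$ is independent of $v_l$.

For $S_3$, we have $R_l\preceq\Theta+\bar a$ and $\sum_lR_l^{d-1}\preceq Kra_*^{d-2}$. A cap of radius $R$ meets a band of thickness $s$ in measure at most $CR^{d-2}s$. Hence

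$$\sum_{l,j}E\xi_{lj}\preceq K^2r\Theta a_*^{d-2},\qquad \zeta_j\preceq K\Theta(\Theta+\bar a)^{d-2}.$$

For $S_4$, we have $P(s_{lj}\le y)\le C(La_ly/b_j)^{d-1}$ and $a_l\Theta_l/r\le\Theta$. So $\zeta_j\preceq K\Theta^{d-1}$. Also

$$E\xi_{lj}\le CL^5a_l^2\,E\big[s_{lj}^{-1};\,s_{lj}\le\Theta_l\big]\preceq a_l^{d+1}b_j^{1-d}\Theta_l^{d-2}.$$

The sum of $b_j^{1-d}$ over $b_j\le La_l$ is at most $CnLa_l$. Summing over dyadic $a$ between $r$ and $a_*$, we obtain

$$\sum_{l,j}E\xi_{lj}\preceq\sum_aK^2a^2\Theta^{d-2}(r/a)^{(d-2)^2}.$$

This is $\preceq K\Theta^{d-1}$ for $d\ge4$, where the terms decrease. It is $\preceq K^2r\Theta a_*$ for $d=3$, where they increase.

By (5), the Lemma applies to both sums when $M$ is large. All four sums thus have bounded exponential moments, and a union bound proves (9).

Average (9) over the unit vectors $u$ orthogonal to a given unit vector $v$. This gives

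$$\sum_{i\in\mathcal E}\min\{1,L\theta_i/\Delta(v,v_i)\}\le C\log n\quad\text{for all }v.\tag{10}$$

For near $l\notin E_0$, (8) and (10) imply

$$\sum_{i\in\mathcal E\setminus\{l\}}\frac{L^2a_i}{\Delta_{li}}+\sum_{i\in E_0}\frac{\theta_l}{\Delta_{li}}\le\frac{C\log n}L.\tag{11}$$

*Step 4: Correcting functions.* Consider pairs $\omega=(u,y)$ with $0.27\le|u|\le0.31$ and $|y|\le1$, under Lebesgue measure. At a scale $\theta\le\Theta$, the *nodes* of $\omega$ are the points $u+\nu\theta y$, $0\le\nu\le d$. They lie in $\mathcal A$. Put

$$D_\theta F(\omega)=\sum_{\nu=0}^d(-1)^\nu\binom d\nu F(u+\nu\theta y).$$

Let $H_{\theta,v}$ be $D_\theta$ applied to the function $\operatorname{sgn}(u\cdot v)$. It is bounded, and it vanishes unless $|u\cdot v|\le d\theta$. Whenever the hyperplane $v^\perp$ separates the nodes we have $|H_{\theta,v}|\ge2$, and such $\omega$ have measure at least $c\theta$.

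Let $\chi_\theta(\omega)$ be the indicator that both of the following hold:

- no node lies in any slab $\{|u\cdot v_i|\le La_i\}$ with $i\in\mathcal E$;
- $|u\cdot v_i|>d\theta$ for every $i\in E_0$.

For near $l\notin E_0$, with $\theta=\theta_l$, put $n_l=\int\chi_\theta H_{\theta,v_l}^2$. By the bound on intersections of slabs and by (11), $\chi_\theta$ removes measure $o(\theta)$ from the support of $H_{\theta,v_l}$. This includes the slab of $l$ itself when $l\in E_1$, which removes $O(\theta/L)$. Hence $n_l\ge c\theta_l$.

Define functions $g_l$ on $\mathcal A$ and $\Gamma_l$ on the sphere by requiring, for all bounded $F$,

$$\int g_lF=\frac1{n_l}\int\chi_\theta H_{\theta,v_l}D_\theta F,\qquad \Gamma_l(v)=\int g_l(u)\operatorname{sgn}(u\cdot v)\,du.$$

Then $g_l$ vanishes on all the slabs $\{|u\cdot v_i|\le La_i\}$, $i\in\mathcal E$. We have $\Gamma_l(v_l)=1$, and $\Gamma_l(v_i)=0$ for $i\in E_0$. Moreover,

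$$|g_l(u)|\le\frac C{\theta_l}1\{|u\cdot v_l|\le2d\theta_l\},\qquad|\Gamma_l(v)|\le C\min\Big\{1,\frac{\theta_l}{\Delta(v,v_l)}\Big\}.\tag{12}$$

*Step 5: The corrections interfere little.* We claim that, with probability $1-o(1)$,

$$\sum_{l\in\mathcal R\setminus\{j\}}a_l^2\,\Gamma_l(v_j)^2\le\frac{Cb_j^2\log n}{L^2}\quad\text{for all }j.\tag{13}$$

We first show that, for any fixed bounded $f(\omega)$,

$$\int\Big(\int fH_{\theta,v}\Big)^2d\sigma(v)\le C\theta^d\int f^2.\tag{14}$$

For fixed $y$, $H_{\theta,v}$ is a compactly supported function of $u\cdot v$. Its Fourier transform is at most $C\min(1,\theta|\eta|)^d/|\eta|$ in modulus. Let $\hat f$ be the Fourier transform of $f$ in $u$. By Parseval's identity along $v$ and the Cauchy–Schwarz inequality,

$$\Big(\int fH_{\theta,v}\,du\Big)^2\le C\int|\hat f(\eta v,y)|^2|\eta|^{d-1}d\eta\int\frac{\min(1,\theta|\eta|)^{2d}}{|\eta|^{d+1}}\,d\eta.$$

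The last integral is $C\theta^d$. Averaging over $v$, applying Plancherel's theorem, and integrating over $y$ gives (14).

Now fix $j$. For near $l\ne j$ put

$$\xi_l=1\{l\in\mathcal R\}\min\Big\{1,\ \sum_\theta\Big(\frac{La_l}{r\theta}\int\chi_\theta H_{\theta,v_j}H_{\theta,v_l}\Big)^2\Big\},$$

where $\theta$ runs over the powers of two not exceeding $\Theta$. For $l\in\mathcal R$, (12) and the bound $\theta_l\le s_{lj}$ give $a_l|\Gamma_l(v_j)|\le Cb_j/L$. So, when (9) holds, the $l$th term of (13) is at most $C(b_j/L)^2\xi_l$.

Let $I$ be any set of near indices not containing $j$. On the event $I\subset\mathcal R$, Step 2 shows that each $\chi_\theta$ equals the indicator computed with the samples in $I$ deleted. That indicator is independent of $(v_l)_{l\in I}$. Condition on the other directions and apply (14), using $\int H_{\theta,v_j}^2\le C\theta$. We obtain

$$E\prod_{l\in I}\xi_l\le\prod_{l\in I}\mu_l,\qquad\mu_l=CL^2(a_l/r)^2\Theta^{d-1}.$$

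Since $d\ge3$, $\sum_l\mu_l\le CL^2K\Theta^{d-1}\le1$. Therefore

$$E\exp\sum_l\xi_l\le E\prod_l(1+2\xi_l)\le e^2.$$

A union bound over $j$ proves (13).

*Step 6: Construction of $p$.* Condition on the lines $\{\pm v_j\}$. They determine $E_0$, $E_1$, $\mathcal R$, the scales, and the events (9) and (13), which we now assume. The orientations of the $v_j$ are independent fair signs, and $g_l$ changes sign with $v_l$.

Let $U$ be the union of the slabs $\{|u\cdot v_i|\le a_i\}$, $i\in\mathcal E$. Averaging (9) over $u$ shows that $\mathcal A\cap U$ has volume $o(1)$. The hyperplanes $v_j^\perp$ cut $\mathcal A\setminus U$ into $O(n^d)$ sign classes. Let a bar denote averaging over each class. This operation preserves the integral against every $\operatorname{sgn}(u\cdot v_j)$.

By (9), (12), and Jensen's inequality, $\sum_{\mathcal R}a_l^2\bar g_l^2\le C(\log n)/L^4$. Hoeffding's inequality, with this bound and with (13), shows that with probability $1-o(1)$

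$$\Big\|\sum_{l\in\mathcal R}a_l\bar g_l\Big\|_\infty=o(1),\qquad\Big|\sum_{l\in\mathcal R\setminus\{j\}}a_l\Gamma_l(v_j)\Big|\le\frac{Cb_j\log n}L\quad\text{for all }j.\tag{15}$$

Put

$$g=\sum_{l\in\mathcal R}a_lg_l+\sum_{i\in E_1}c_ig_i,\qquad\Gamma(v)=\int g(u)\operatorname{sgn}(u\cdot v)\,du,$$

and choose the $c_i$ so that $\Gamma(v_i)=0$ for every $i\in E_1$. This linear system has unit diagonal. By (11) and (12), its off-diagonal absolute row sums are $o(1)$. By (15), it therefore has a solution with $\max|c_i|\le Cr(\log n)/L$.

By (9), (10), and (12), the terms from $E_1$ contribute $o(1)$ to $g$ and $O(r\log^2n/L)=o(r)$ to $\Gamma$. Hence, uniformly in $j$,

$$\|\bar g\|_\infty=o(1),\qquad\Gamma(v_j)=a_j1\{j\in\mathcal R\}+o(b_j),\qquad\Gamma(v_i)=0\quad(i\in\mathcal E).$$

For a large constant $C_0$, let $p=1-C_0\bar g$ on $\mathcal A\setminus U$, and $p=0$ elsewhere. For large $n$, $p$ lies between $1/2$ and $3/2$ on $\mathcal A\setminus U$. That set is symmetric about the origin, so

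$$\int p(u)\operatorname{sgn}(u\cdot v_j)\,du=-C_0\Gamma(v_j).$$

We check (7) in four cases.

1) If $j\in\mathcal R$, then $h_j$ differs from $\operatorname{sgn}(u\cdot v_j)$ on a set of volume at most $Ca_j$. So $\int ph_j\le-C_0a_j+Ca_j+o(r)<0$.

2) If $j\in\mathcal E$, then $h_j=\operatorname{sgn}(u\cdot v_j)$ wherever $p>0$. So $\int ph_j=0$.

3) Suppose that $j$ is far and $\Delta_{ij}\le La_i$ for some $i\in\mathcal E$. Wherever $g\ne0$, the signs of $u\cdot v_j$ and $u\cdot v_i$ always agree or always disagree. Hence $\Gamma(v_j)=\pm\Gamma(v_i)=0$. Since $h_j\le\operatorname{sgn}(u\cdot v_j)$, we have $\int ph_j\le0$.

4) For any other far $j$, consider $\{u\in\mathcal A:0<u\cdot v_j<\rho_j/8\}$. This set has volume at least $c\rho_j$, and $h_j=-1$ on it. By (10), its part in $U$ has volume at most $C\rho_j\sum_{i\in\mathcal E}a_i/\Delta_{ij}=o(\rho_j)$. So $\int ph_j\le-c\rho_j+o(\rho_j)<0$.

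*Step 7: The rule errs.* For large $n$, (7) holds with probability at least $1/2$. Whatever the weights, there is then a $u\in\mathcal A$ with $\sum_jw_jh_j(u)\le0$.

Put $t=r^2/4$. For a unit vector $v$, let $G_v=B((\tau-t)v,\tau)$, in which the origin has depth $t$. If $|v-u/|u||\le r$, then

$$|u-(\tau-t)v|+\tau\le|u|+t+\tau r^2\le\sqrt{|u|^2+r^2/2}.$$

So $G_v\subset G(u)$, and $G_v$ holds at most half of the weight.

Average over uniform $v$. There is a fixed $v$ such that, when the two classes are $G_v$ and its complement, the origin is misclassified with probability at least $cr^{d-1}$. This exceeds $1/n$, because $\gamma(d-1)<2$. Therefore $W_n(T)\ge r^2/4$. ∎

## V. MISLABELED TRAINING SAMPLES

We now let each training label be reversed independently with probability $q$. An error is a disagreement with the true class of the test pattern, and the rule may depend on $q$.

*Theorem 5:* Suppose that there are two classes, $d\ge3$, and $n^{-2/(d^2+2d-2)}\le q\le1/4$. Then, with the infimum taken over weighted rules,

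$$c(q/n)^{2/(d+2)}\le\inf_T\sup_{\mathcal P}P_n(e\mid T)\le C(q/n)^{2/(d+2)}\log n.$$

*Proof:* For the upper bound, use the construction in Theorem 3 with

$$s=(q/n)^{1/(d+2)}\sqrt{\log n},\qquad\rho=\tau s/2.$$

The condition on $q$ gives $s+\theta\le Cq\sqrt{\log n}$, while $ms^2\ge cq\log^{5/2}n$.

Let $|x|\le3/2$. Except with probability $O(1/n)$, there are $2m$ samples of which at least $m+cms$ lie in every ball of radius $\tau$ containing $B(x,12\rho s)$. Let the rule take a majority vote over any such set. At depth greater than $12\rho s$, the signed vote for the true class has mean at least $cms$ and variance at most $8mq$. By Bernstein's inequality it fails with probability $O(1/n)$. For $|x|>3/2$, the majority of the $\lceil\sqrt n\rceil$ nearest neighbors has the same property. This proves the upper bound.

For the lower bound, take the uniform density. Let one class be a ball with center uniform in $B(0,1/2)$ and radius uniform in $[1/4,1/2]$. Fix $|x|\le1/8$ and move the origin to $x$. Use the notation $a_j,h_j,G(u)$ of Step 1, now with $r^{d+2}=\epsilon^3q/n$ for a small constant $\epsilon$.

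With probability at least $cr^2$, the center $u$ lies in $\mathcal A$, and the ball contains $x$ and is contained in $G(u)$. Given this event, the law of $u$ is invariant under rotations. Enlarging the ball to $G(u)$ can only help the rule. It therefore suffices to show that the noisy signed vote $V(u)$ for $G(u)$ is nonpositive with probability at least $c$.

The sum of $a_j^2$ over near samples has mean at most $Cnr^{d+2}$. So it is at most $\epsilon^2q$ with probability at least $1/2$. Fix such a training set and its weights. Let $\lambda$ be the $\lceil1/q\rceil$th largest weight, and put $w_j'=\min(w_j,\lambda)$. Then $\lambda^2\le q\|w'\|^2$.

Let $S(u)$ be the total weight of the near samples with $|u\cdot v_j|\le a_j$. By the Cauchy–Schwarz inequality, the $\lceil1/q\rceil$ heaviest samples contribute to it with probability at most $C\epsilon$. The others contribute at most $C\epsilon\sqrt q\,\|w'\|$ on average. Hence $S(u)\le C\epsilon\sqrt q\,\|w'\|$ with probability at least $1/2$.

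Use independent label noise for $u$ and $-u$. Only samples counted in $S(u)$ can have $h_j(u)=h_j(-u)=1$. So $V(u)+V(-u)$ is stochastically at most $2S(u)+\sum_jw_j\eta_j$. Here the $\eta_j$ are independent, equal to $\pm2$ with probability $q(1-q)$ each, and zero otherwise.

Let $Z=\sum_jw_j'\eta_j$. Then $EZ^2\ge6q\|w'\|^2$ and $EZ^4\le Cq^2\|w'\|^4$. By the Paley–Zygmund inequality, $|Z|\ge c\sqrt q\,\|w'\|$ with probability at least $c$. The contraction principle [16, Theorem 4.4] states that

$$P(|Z|>y)\le2P\Big(\Big|\sum_jw_j\eta_j\Big|>y\Big).$$

By symmetry, $\sum_jw_j\eta_j\le-c\sqrt q\,\|w'\|$ with probability at least $c$. For small $\epsilon$, it follows that $V(u)+V(-u)\le0$ with probability at least $c$. One of the two votes is then nonpositive, and $u$ and $-u$ have the same law. ∎

At the smallest permitted $q$, the exponent in Theorem 5 is $\gamma_d$ for $d\ge4$. For constant $q$ it falls to $2/(d+2)$, the value that appears in Theorem 1 for the uniform density.

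## VI. CONCLUSION

For separable classes with a smooth boundary and a density bounded above and below, distance weights do not improve the worst case exponent of the majority rule. This agrees with the assessment in [1]. Weights that use the directions of the neighbors, which the definition in [1] also allows, raise the exponent from $1/d$ to $\gamma_d$. For the width at confidence $1-1/n$, this is the best possible. The proof of Theorem 3 shows that weights zero and one already attain it, so the gain comes from choosing which neighbors vote.

For $d\ge3$ and noiseless labels, we have not proved that $\gamma_d$ is also the best exponent for the probability of error. That would require a version of (7) which survives the removal of an arbitrary small set of balls.
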